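\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{tcolorbox}
\usepackage{xspace}
\usepackage[hidelinks]{hyperref}

\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\f}{\tilde{f}}
\newcommand{\Prob}[1]{\mathbf{Pr}\left[#1\right]}
\newcommand{\Mean}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\whp}{\textit{whp}\xspace}
\newcommand{\spara}[1]{\medskip\noindent{\bf #1}}

\begin{document}

\title{A Short Proof for Joint Alignment\\ with a Noisy Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the task of learning $n$ labels in $\Z_k$, up to a common shift,
from an oracle that reports their pairwise differences with random errors.
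Mitzenmacher and Tsourakakis proved that $n^{1+o(1)}$ queries and polynomial
time suffice. We give a self-contained proof of about half a page, with
$O(n\log n)$ queries. The items are placed on a cycle, and each one is aligned
with its predecessor by a single plurality vote. There is no seed set and no
second phase. The analysis consists of a sum-of-squares identity and Markov's
inequality, and it applies to every fixed additive noise distribution for which
recovery is possible.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In joint alignment, each of $n$ items has a hidden state, and only the relative
state of two items can be measured. For instance, the items may be pictures of
one object and the states may be their rotations. Formally, the items are the
nodes $V=\{0,\ldots,n-1\}$, and the states are given by an unknown function
$g:V\to\Z_k$, where $k\ge 2$ is a constant. Adding a constant to $g$ changes no
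difference, so to \emph{recover} $g$ means to output $g+c$ for some $c\in\Z_k$.

\spara{Model.} We use the model of Mitzenmacher and Tsourakakis~\cite{MT}. Each
pair of nodes may be submitted to the oracle at most once, in either order. The
query $(x,y)$ returns
\begin{equation}
\label{eq:model}
\f(x,y)=g(x)-g(y)+\eta_{xy}\ \in\Z_k,
\qquad
\eta_{xy}=
\begin{cases}
\phantom{+}0 & \text{with probability } 1-q,\\
+1 & \text{with probability } q/2,\\
-1 & \text{with probability } q/2,
\end{cases}
\end{equation}
where $0<q\le\frac12$ and different queries have independent errors. Write
$q_j=\Prob{\eta_{xy}=j}$ for $j\in\Z_k$, and define the \emph{bias}
\[
\delta=q_0-\max_{a\ne0}q_a=
\begin{cases}
1-2q & \text{if } k=2,\\
1-3q/2 & \text{if } k\ge3.
\end{cases}
\]
When $k=2$ and $q=\frac12$, the answers are fair coin flips and nothing can be
learned. This case is excluded in~\cite{MT} as well, where $k=2$ is treated
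under the assumption $\delta>0$. In every other case $0<\delta<1$, and
$\delta\ge\frac14$ whenever $k\ge3$.

\begin{tcolorbox}
\begin{problem}
Given the oracle~\eqref{eq:model}, recover $g$ efficiently, from few queries,
and with probability tending to $1$ as $n\to\infty$ (\whp).
\end{problem}
\end{tcolorbox}

\noindent The main theorem of~\cite{MT} solves this problem in polynomial time
with $O(n^{1+o(1)})$ queries. Our contribution is a short proof of that theorem,
in the following stronger form.

\begin{theorem}
\label{thm:main}
Fix $k\ge2$ and $0<q\le\frac12$ with $(k,q)\ne(2,\frac12)$. There is a
deterministic, non-adaptive algorithm that uses $O(n\log n/\delta^4)$ queries
and time and, for all large $n$ and every $g$, recovers $g$ with probability at
least $1-k/n$.
\end{theorem}

Two features of~\cite{MT} lie outside the statement of its main theorem. That
paper outlines an extension to other error distributions, and its algorithm
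chooses the queries at random. After proving Theorem~\ref{thm:main} we treat
each of these briefly, in Corollary~\ref{cor:general} and
Theorem~\ref{thm:random}.

\spara{Related work.} The proof in~\cite{MT} grows trees in a random graph in
order to join every two nodes by many almost edge-disjoint paths. It controls
the overlaps between these paths with a tail bound for read-$k$ families. Chen
and Cand\`es~\cite{CC} need only $O(n\log n)$ random queries, for a broad class
of error distributions. They use a spectral initialization followed by projected
power iterations.

The simplest earlier proof that we know, and the closest to ours, is due to
Larsen, Mitzenmacher and Tsourakakis~\cite{LMT}. They align a small seed set by
voting over common neighbors, and then label the other nodes by a second kind of
vote against the seeds. \emph{We take the vote over common neighbors from their
Lemma~2.5.} For $k=2$ this vote appears earlier in Tsourakakis et
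al.~\cite[Lemma~1]{Tetal}, who note that it resolves all pairs outside a fixed
set of voters. Also for $k=2$, Mazumdar and Saha~\cite{MS} give a non-adaptive
algorithm with $O(n\log n/\delta^4)$ queries, and Chen, Kamath, Suh and
Tse~\cite{CKST} study recovery on ring-shaped graphs like ours, using a
multi-stage algorithm. Thus the order $n\log n$ is not new. What we offer is a
simpler argument.

\section{Theoretical Preliminaries}
\label{sec:prelim}

The \emph{plurality} of a list is its most frequent entry, with ties broken by
any fixed rule. Logarithms are natural. The only tool needed for
Theorem~\ref{thm:main} is the next lemma. It is a special case of Hoeffding's
inequality~\cite{H}, and we prove it directly by the usual exponential moment
method.

\begin{lemma}
\label{lem:vote}
Let $0<\gamma<1$. Let $Z_1,\ldots,Z_m$ be independent random elements of $\Z_k$
such that $\Prob{Z_i=0}-\Prob{Z_i=a}\ge\gamma$ for all $i$ and all $a\ne0$. Then
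$0$ is their unique most frequent value with probability at least
$1-ke^{-\gamma^2m/2}$.
\end{lemma}

\begin{proof}
Let $N_j$ count the indices $i$ with $Z_i=j$, and fix $a\ne0$. The variable
$W=(1-\gamma)^{N_0}(1+\gamma)^{N_a}$ is a product of $m$ independent positive
factors, with means $1-\gamma\Prob{Z_i=0}+\gamma\Prob{Z_i=a}\le1-\gamma^2$. If
$N_a\ge N_0$, then $N_0\le m/2$, and so
$W\ge(1-\gamma^2)^{N_0}\ge(1-\gamma^2)^{m/2}$. By Markov's inequality,
\[
\Prob{N_a\ge N_0}\le\frac{(1-\gamma^2)^m}{(1-\gamma^2)^{m/2}}
\le e^{-\gamma^2m/2}.
\]
Now sum over $a\neq 0$.
\end{proof}

For the variant with random queries, and only there, we use a standard fact
about the binomial random graph.

\begin{theorem}[see {\cite[Section 7.1]{FK}}]
\label{thm:diam}
The graph $G(n,\log^2n/n)$ is \whp connected, with diameter
$(\frac12+o(1))\log n/\log\log n$.
\end{theorem}

\section{Proposed Method}
\label{sec:proposed}

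\spara{Proof strategy.} One argument covers all $k\ge2$.
\begin{enumerate}
\item Arrange the nodes on a cycle, and query each node against the next $m+1$.
\item Consecutive nodes $x-1$ and $x$ have now been compared with $m$ common
nodes. Each of these gives an independent vote for $g(x)-g(x-1)$.
\item The error of a vote is the difference of two independent, identically
distributed errors. The most likely value of such a difference is $0$, so the
plurality is correct.
\end{enumerate}

\begin{algorithm}[ht]
\caption{\label{alg:cycle} Alignment along a cycle (nodes modulo $n$, labels
modulo $k$)}
\begin{algorithmic}
\STATE $m\leftarrow\lceil4\delta^{-4}\log n\rceil$, \quad $\hat g(0)\leftarrow0$
\STATE Query $(x,x+i)$ for all $x\in V$ and $1\le i\le m+1$.
\FOR{$x=1,\ldots,n-1$}
\STATE $\hat g(x)\leftarrow\hat g(x-1)+
\operatorname{plurality}\big(\f(x,x+i)-\f(x-1,x+i)\ :\ 1\le i\le m\big)$
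\ENDFOR
\STATE Output $\hat g$.
\end{algorithmic}
\end{algorithm}

\spara{Key differences with prior work \cite{MT,LMT}.} Our votes come from
explicit edge-disjoint paths of length two. Hence the random graph, the tree
construction, the read-$k$ bound and the eigenvalue computation of~\cite{MT} all
disappear from the proof of Theorem~\ref{thm:main}.

Compared with~\cite{LMT}, there are two simplifications. First, even for
constant parameters, that proof has two classes of nodes and two estimators,
each with its own analysis, and the second estimator uses the output of the
first. On the cycle all consecutive pairs look alike, so one estimator is
enough. The seed set and the whole second phase (Lemma~2.3 and Corollary~2.4
there) are not needed. Second, \cite{LMT} computes the distribution of a vote,
using the assumption that all wrong answers are equally likely. That assumption
fails in the model~\eqref{eq:model} once $k\ge4$. We replace the computation by
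the identity~\eqref{eq:gap} below, which holds for every error distribution.

The second phase of~\cite{LMT} does achieve something that we give up: the
optimal dependence on a small bias, $\delta^{-2}$ in place of $\delta^{-4}$.
This does not affect the theorem of~\cite{MT}, whose algorithm pays a factor
$\delta^{-\log n/\log\log n}$.

\spara{Analysis of the algorithm.} We show that Algorithm~\ref{alg:cycle} has
the stated guarantees.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The algorithm makes $n(m+1)$ queries and takes $O(n(m+k))$ steps. For large $n$
we have $n>2(m+1)$, so no pair is queried twice, in either order.

Fix $x\in\{1,\ldots,n-1\}$. In the $i$-th vote the label $g(x+i)$ cancels:
\[
\f(x,x+i)-\f(x-1,x+i)=g(x)-g(x-1)+Z_i,
\qquad Z_i=\eta_{x,x+i}-\eta_{x-1,x+i}.
\]
The $2m$ errors involved belong to different queries, so $Z_1,\ldots,Z_m$ are
independent. For $a\ne0$,
\begin{equation}
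\label{eq:gap}
\Prob{Z_i=0}-\Prob{Z_i=a}
=\sum_{j\in\Z_k}q_j^2-\sum_{j\in\Z_k}q_jq_{j+a}
=\frac12\sum_{j\in\Z_k}(q_j-q_{j+a})^2 .
\end{equation}
This is at least $\delta^2$, because the squares with $j=0$ and $j=-a$ are each
at least $\delta^2$. By Lemma~\ref{lem:vote} with $\gamma=\delta^2$, the
plurality equals $g(x)-g(x-1)$ except with probability at most
$ke^{-\delta^4m/2}\le k/n^2$. By a union bound, all $n-1$ pluralities are
correct with probability at least $1-k/n$. In that case $\hat g(x)=g(x)-g(0)$
for every $x$.
\end{proof}

The proof of the main theorem is now complete. The rest of this section gives
the two supplements.

\spara{General noise.} Suppose that the errors are independent with an arbitrary
fixed distribution $(q_j)_{j\in\Z_k}$. It need not be symmetric, and the correct
answer need not be the most likely one. Call the distribution \emph{periodic} if
there is an $a\ne0$ with $q_{j+a}=q_j$ for all $j$.

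\begin{corollary}
\label{cor:general}
If the error distribution is not periodic, then Algorithm~\ref{alg:cycle} with a
suitable $m=O(\log n)$ recovers $g$ \whp. With $m=\lceil\log^2n\rceil$ it does
so without knowing the distribution. If the distribution is periodic, then every
algorithm has success probability at most $2^{1-n}$ on some $g$.
\end{corollary}

\begin{proof}
If the distribution is not periodic, the right side of~\eqref{eq:gap} is at
least some constant $\gamma\in(0,1)$ for all $a\ne0$. The proof above then
bounds the failure probability by $nke^{-\gamma^2m/2}$. If it has period $a$,
then the answers have the same distribution for all $2^{n-1}$ functions
$g:V\to\{0,a\}$ with $g(0)=0$, and no output is correct for two of them.
\end{proof}

\spara{Random queries.} We return to the model~\eqref{eq:model}. If
$n^{1+o(1)}$ queries are drawn at random, most pairs of nodes have no common
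neighbor, so we vote over longer paths, as in~\cite{MT}. We make these paths
exactly edge-disjoint by coloring the edges at random and taking one path of
each color. Lemma~\ref{lem:vote} then applies again. Random edge splitting is a
familiar way to gain independence (see, e.g.,~\cite{ABH}), and the numbers
$\lambda_j$ below are the eigenvalues used in~\cite{MT}.

\begin{theorem}
\label{thm:random}
Let $k$ and $q$ be as in Theorem~\ref{thm:main}. There is a $p=n^{-1+o(1)}$ such
that, if each pair is queried independently with probability $p$, a randomized
polynomial time algorithm recovers $g$ \whp.
\end{theorem}

\begin{proof}
For an error $\eta$ and $j\in\Z_k$, let
$\lambda_j=\Mean{e^{2\pi\mathrm{i}j\eta/k}}=1-q+q\cos(2\pi j/k)$. The hypotheses
give $\lambda_j\ge0$ for all $j$, and $0<\lambda_1<1$. Set
\[
L=\frac{\log n}{\log\log n},\qquad
\gamma=\frac{1-\cos(2\pi/k)}{k}\,\lambda_1^{L},\qquad
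m=\lceil4\gamma^{-2}\log n\rceil,\qquad
p=\frac{2m\log^2n}{n}.
\]
Since $L=o(\log n)$, we have $m=n^{o(1)}$ and $p=n^{-1+o(1)}$.

Give each queried pair one of $2m$ colors, uniformly and independently. Each
color class is distributed as $G(n,\log^2n/n)$. Call a color \emph{good} if its
class is a connected graph on $V$ of diameter at most $L$. By
Theorem~\ref{thm:diam}, the expected number of other colors is $o(m)$. By
Markov's inequality, \whp there are at least $m$ good colors. Condition on such
a colored graph, which is independent of the errors, and select $m$ good colors.

For a node $x\ne0$, take a shortest path from $x$ to $0$ in each selected color.
Sum the answers along it, with the convention $\f(v,u)=-\f(u,v)$. Let
$\hat g(x)$ be the plurality of these $m$ sums, and let $\hat g(0)=0$. All this
takes polynomial time. The sums are independent, because paths of different
colors share no edge. The errors are symmetric, so a path of length $t\le L$ has
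sum $g(x)-g(0)+Z$, where $Z$ is distributed as a sum of $t$ independent errors.
By Fourier inversion on $\Z_k$, for $a\ne0$,
\[
\Prob{Z=0}-\Prob{Z=a}
=\frac1k\sum_{j=0}^{k-1}\lambda_j^{t}\Big(1-\cos\frac{2\pi ja}{k}\Big)\ge\gamma,
\]
since every term is nonnegative and the term $j=1$ contributes at least
$\gamma$. By Lemma~\ref{lem:vote} and a union bound, $\hat g(x)=g(x)-g(0)$ for
all $x$ with conditional probability at least $1-k/n$.
\end{proof}

\section{Conclusion}
\label{sec:concl}

The theorem of Mitzenmacher and Tsourakakis follows from one plurality vote per
node, because the difference of two independent copies of the error is most
likely to be zero. The same reason gives recovery under every non-periodic error
distribution. Our bound for random queries is $n^{1+o(1)}$, as in~\cite{MT}. It
would be interesting to reach the $O(n\log n)$ bound of~\cite{CC} for random
queries by an equally short argument.

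\end{document}
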